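# Exact tradeoffs between memorization and robustness for a fixed kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a single kernel can memorize noisy labels robustly at every sample size. Inputs are uniform on a sphere of dimension $D\ge 3$, models range over the whole representer subspace, and nonrobustness is measured by the Sobolev-seminorm $\mathfrak S$. For every continuous kernel and every $\alpha>0$, each of the following holds almost surely for infinitely many sample sizes $n$: (i) if the kernel is of dot-product type, every model with training error a fixed amount below the noise level has $\mathfrak S\ge n^{1/D}(\log n)^{-1-\alpha}$; (ii) every interpolator has $\mathfrak S\ge n^{1/D}(\log n)^{-1/2-1/D-\alpha}$; and (iii) every model with $\mathfrak S\le n^{1/D-\alpha}$ has training error at least $(\log\log n)^{-1-\alpha}$. All three logarithmic exponents are optimal, and come from necessary and sufficient series tests. In particular, a smooth kernel which is not rotation-invariant reaches training error $1/\log\log n$ with bounded $\mathfrak S$. No dot-product kernel can do this, including the infinite-width random features (RF) and neural tangent (NTK) kernels.

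## 1 Introduction

Take iid inputs $x_1,x_2,\ldots$ on the unit sphere $\mathbb S^{d-1}$, noisy labels, and a kernel $K$ chosen once and for all. Given the first $n$ inputs $X=(x_1,\ldots,x_n)$, ridge regression, min-norm interpolation and kernel gradient descent started at zero all return a model in the *representer subspace*
$$\operatorname{span}_K(X)=\Big\{f_c=\sum_{i=1}^nc_iK(x_i,\cdot)\ :\ c\in\mathbb R^n\Big\}.$$

Dohmatob (2021) measured the nonrobustness of such models by the Sobolev-seminorm $\mathfrak S(f)$, the root mean square of the spherical gradient. For kernels $\phi(x^\top x')$ with $\phi'(0)\neq0$, in the regime $n<d$, that paper gives the law $\mathfrak S(f)\ge\widetilde\Omega(\sqrt n)$ for every memorizer in the representer subspace.

Two experiments in the same paper suggest a way around the law. The kernels of the absolute-value activation have $\phi'(0)=0$, and their curve $n\mapsto\mathfrak S$ is flat over the range tested. For other models the curve shows multiple descent, with valleys between its peaks. This raises our question.

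> Can one kernel avoid all the peaks? If not, how low can they be made, and how much memorization must be given up to remove them?

A kernel tuned to a known sample size meets no obstacle. For $d\ge4$, a bump of height one and radius $h$ has $\mathfrak S^2\asymp h^{d-3}$, so narrow bumps interpolate almost for free. A law valid for all kernels must therefore link different sample sizes. We prove such laws and show that they are sharp.

**Notation.** Except in Propositions 2 and 4, the dimension $d\ge4$ is fixed. We set
$$D=d-1,\qquad p=\frac{2D}{D+2},\qquad\text{so that}\qquad \frac1p=\frac12+\frac1D.$$
Constants hidden in $\lesssim$ and $\asymp$ do not depend on $n$. We write $f(X)=(f(x_i))_{i\le n}$, and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm.

### 1.1 Problem setup

**Generic dataset.** The inputs are drawn from the uniform distribution $\tau$ on $\mathbb S^{d-1}$. The labels are $y_i=f_\star(x_i)+z_i$, where $f_\star(x)=w_0^\top x$ and the $z_i$ are iid $\mathcal N(0,\zeta^2)$, independent of the inputs, with $\zeta>0$. Our lower bounds do not use the linearity of $f_\star$. The training error is $\widehat\varepsilon_n(f)=\|f(X)-y\|^2/n$. To memorize is to bring it below the Bayes error $\zeta^2$.

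A *kernel* is a continuous positive semidefinite (psd) function on $\mathbb S^{d-1}\times\mathbb S^{d-1}$.

**Definition (Attainable budgets).** A kernel $K$ *attains* $(\varepsilon_n,b_n)$ if, almost surely (a.s.), for all large $n$, some $f\in\operatorname{span}_K(X)$ satisfies
$$\widehat\varepsilon_n(f)\le\varepsilon_n\qquad\text{and}\qquad\mathfrak S(f)\le b_n.$$

The event in this definition is invariant under finite permutations of the data, so it has probability $0$ or $1$ by the Hewitt–Savage law. Hence, if $K$ does not attain $(\varepsilon_n,b_n)$, then a.s. there are infinitely many $n$ at which *every* model in the representer subspace exceeds one of the two budgets.

Throughout, $\varepsilon_n\in[0,\zeta^2)$ and $\beta_n>0$ are non-increasing sequences.

### 1.2 Prior works

**Laws of robustness.** Bubeck, Li and Nagaraj (2021) conjectured that memorizing with $k$ neurons forces a Lipschitz constant of order $\sqrt{n/k}$. Up to logarithms, this was proved by Bubeck and Sellke (2021) for polynomially bounded weights, and by Shmalo (2026) for piecewise-linear activations with arbitrary weights. Bubeck and Sellke also note that an interpolant can have a tiny average gradient, so these results do not bound $\mathfrak S$. Bombari, Kiyani and Mondelli (2023) sharpened the picture for RF and NTK interpolators in high dimension.

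**What is known about kernel interpolation in fixed dimension?** Rakhlin and Zhai (2019) and Haas et al. (2023) prove inconsistency for kernels of Sobolev type. Li, Zhang and Lin (2024) prove slow rates under polynomial eigenvalue decay and an embedding condition.

The closest result is that of Yang (2025), who bounds the error of the min-norm interpolator from below in the power spaces of the kernel. For Sobolev-type kernels this gives $n^{1/D-o(1)}$ in the $H^1$ norm. It assumes essentially polynomial eigenvalue decay, and its exponent depends on an embedding index. We make no spectral assumption, treat the whole representer subspace, and determine the lower-order factors.

**Ideas we borrow.** Splitting the spectrum into a head and a tail, and using barely summable spectra, come from Bartlett et al. (2020). Barzilai and Shamir (2024) developed this for kernels, including the use of the far tail to bound the smallest eigenvalue of the Gram matrix. Haas et al. (2023) absorb noise with spiky kernels that depend on $n$. Our last construction places such spikes at infinitely many scales in one kernel.

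### 1.3 Summary of main contributions

**An exact tradeoff for dot-product kernels.** Let $\beta_n=n^{-o(1)}$. Theorems 1 and 3 show that some dot-product kernel attains $(\varepsilon_n,\,n^{1/D}\beta_n)$ if and only if
$$\sum_n\frac{F_n}{n}=\infty,\qquad\text{where}\quad F_n:=\beta_n\,(\varepsilon_n+\beta_n^p)^{1-1/p}.\tag{1}$$

**Exact tests for arbitrary kernels.** Theorems 3, 5 and 6 give the following.

- *Interpolation.* For $\beta_n=n^{-o(1)}$, some kernel attains $(0,\,n^{1/D}\beta_n)$ if and only if $\sum_n\beta_n^p/n=\infty$.
- *Robust memorization.* For $\varepsilon_n=n^{-o(1)}$, some kernel attains $(\varepsilon_n,\,O(1))$ if and only if $\sum_n\varepsilon_n/(n\log n)=\infty$.

The budgets in the following table are thus attainable, and none of their logarithmic exponents can be improved.

| Class of kernels | Training error | Sobolev-seminorm |
|---|---|---|
| dot-product, or arbitrary | $0$ | $n^{1/D}(\log n)^{-1/2-1/D}$ |
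| dot-product | any constant in $(0,\zeta^2)$ | $n^{1/D}(\log n)^{-1}$ |
| arbitrary | $(\log\log n)^{-1}$ | $O(1)$ |

The last two rows show that rotation invariance of the kernel costs a power of $n$ in robustness, even though the inputs are rotation-invariant.

## 2 Preliminaries

Let $Y_0,Y_1,\ldots$ be an orthonormal basis of $L^2(\tau)$ made of spherical harmonics, sorted by degree. Let $0=\lambda_0<\lambda_1\le\cdots$ be their Laplace eigenvalues. We define
$$\mathfrak S(f)^2=\sum_k\lambda_k\langle f,Y_k\rangle^2\in[0,\infty].$$
This equals $\int\|\nabla_{\mathbb S^{d-1}}f\|^2d\tau$ for $f\in H^1$, and in particular for Lipschitz $f$.

Degree $\ell\ge1$ has eigenvalue $\Lambda_\ell=\ell(\ell+d-2)$ and multiplicity $N_\ell\asymp\ell^{D-1}$. Thus $\lambda_1=d-1$ and $\lambda_k\asymp k^{2/D}$. If $P_k$ projects onto the orthogonal complement of $Y_0,\ldots,Y_{k-1}$, then
$$\mathfrak S(f)^2\ge\lambda_k\|P_kf\|_{L^2}^2.\tag{2}$$

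Let $Z_\ell(x,x')$ be the sum of $Y_k(x)Y_k(x')$ over the harmonics of degree $\ell$. The addition theorem gives $Z_\ell(x,x)=N_\ell$. By Schoenberg (1942), the dot-product kernels are exactly the sums
$$K=\sum_{\ell\ge0}\mu_\ell Z_\ell,\qquad\mu_\ell\ge0,\qquad\sum_\ell\mu_\ell N_\ell<\infty.$$
If infinitely many $\mu_\ell$ are positive, then $K(X,X)$ is a.s. invertible. Indeed, some partial sum has rank at least $n$, and its Gram determinant is a polynomial which does not vanish identically on $(\mathbb S^{d-1})^n$.

When $K(X,X)$ is invertible, $\mathcal I:\mathbb R^n\to L^2(\tau)$ denotes the interpolation map $\mathcal Iv=K(\cdot,X)K(X,X)^{-1}v$. We write $\|\cdot\|_K$ for the norm of the reproducing kernel Hilbert space (RKHS).

## 3 Law of robustness for dot-product kernels

Our first result has no hypothesis on the smoothness or the Taylor coefficients of the kernel. All proofs are in the appendix.

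**Theorem 1 (Law of robustness for dot-product kernels).** *If the series in (1) converges, then no dot-product kernel attains $(\varepsilon_n,\,n^{1/D}\beta_n)$.*

This covers every continuous infinite-width RF or NTK kernel with rotation-invariant initialization, at any depth. In particular, the flat curve of the absolute-value activation cannot stay flat.

The theorem comes from a finite-sample bound which holds in every dimension.

**Proposition 2.** *Let $d\ge2$, and let $K$ be a dot-product kernel with infinitely many positive $\mu_\ell$. Let $\mu$ be one of them, and set*
$$m=\sum_{\mu_\ell\ge\mu}N_\ell,\qquad\kappa=\sum_{\mu_\ell<\mu}\mu_\ell N_\ell,\qquad r=\min(m,n),\qquad M=\max(m,n).$$
*Let $0<\delta<1/5$ and $r_0(\delta)\le r\le\delta M/32$, where $r_0$ depends only on $\delta$. With probability at least $1/2$, every $f\in\operatorname{span}_K(X)$ satisfies*
$$6\sqrt{\frac{M}{\delta\lambda_{\lceil\delta r\rceil}}}\Big(1+\frac{\kappa}{M\mu}\Big)\mathfrak S(f)\ \ge\ \zeta\sqrt{(1-5\delta)r}-\sqrt{n\widehat\varepsilon_n(f)}.\tag{3}$$

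When degrees $0$ and $1$ carry the top eigenvalues and $\kappa\lesssim d\mu$, this recovers the $\sqrt n$ law for $n$ up to a small multiple of $d$. A kernel can weaken (3) by making $m\mu/\kappa$ small. However, the tail mass $\kappa$ must eventually decrease to zero, and this limits how small that ratio can remain.

### 3.1 A matching upper bound

**Theorem 3 (Tightness of Theorem 1).** *If $\beta_n=n^{-o(1)}$ and the series in (1) diverges, then some dot-product kernel attains $(\varepsilon_n,\,n^{1/D}\beta_n)$. When $\varepsilon_n=0$, it does so with its min-norm interpolator.*

## 4 Laws of robustness for arbitrary kernels

For a general kernel, the eigenfunctions need not be related to the Laplacian, and they may concentrate on small sets. We therefore work with the effective degrees of freedom per sample,
$$\operatorname{df}_n(t)=\frac1n\,\mathbb E\operatorname{tr}\big[K(X,X)(K(X,X)+tI)^{-1}\big],\qquad t>0.$$
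This quantity involves no labels. The next result says that robust memorization at one sample size prevents it from dropping at the following ones.

**Proposition 4.** *Let $d\ge2$, and let $K(X,X)$ be a.s. invertible. Let $\varepsilon\ge0$ and $b>0$. Suppose that, with probability at least $3/4$, some $f\in\operatorname{span}_K(X)$ has $\widehat\varepsilon_n(f)\le\varepsilon$ and $\mathfrak S(f)\le b$. Then for all $t>0$ and all integers $q\ge2$, $k\ge1$,*
$$\operatorname{df}_n(t)-\operatorname{df}_{qn}(t)\le\frac{30\,\varepsilon}{\zeta^2}+\frac{60\,q\,b^2}{\zeta^2\lambda_k}+\frac kn+\frac2{\sqrt n}.\tag{4}$$

For example, take $k=1$ and $q=2$. In any dimension, a constant drop in degrees of freedom between $n$ and $2n$, for large $n$, forces $b\gtrsim\zeta\sqrt d$ for near-interpolators. Drops cannot be avoided: $\operatorname{df}_n(t)$ is close to $1$ for small $t$, and tends to $0$ as $n$ grows. Summing (4) over scales gives the following.

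**Theorem 5 (Law of robustness for arbitrary kernels).**

- *(a) If $\sum_n(\varepsilon_n+\beta_n^p)/n<\infty$, then no kernel attains $(\varepsilon_n,\,n^{1/D}\beta_n)$.*
- *(b) If $\sum_{n\ge2}\varepsilon_n/(n\log n)<\infty$, then no kernel attains $(\varepsilon_n,\,n^{1/D-\alpha})$, for any $\alpha>0$.*

### 4.1 A matching upper bound: giving up rotation invariance

For interpolation, part (a) is sharp by Theorem 3. Part (b) is sharp as well.

**Theorem 6 (Robust memorization at all sample sizes).** *Suppose that $\varepsilon_n=n^{-o(1)}$ and $\sum_{n\ge2}\varepsilon_n/(n\log n)=\infty$. There are a $C^\infty$ kernel $K$ and models $f_n\in\operatorname{span}_K(X)$ such that, almost surely,*
$$\widehat\varepsilon_n(f_n)\le\varepsilon_n\ \text{ for all large }n,\qquad\mathfrak S(f_n-f_\star)\to0.$$

The kernel staggers its peaks. At each sample size, only two thin slabs of the sphere are in their nonrobust phase, and the model leaves the noise in those slabs unfitted. Divergence of the series allows the slabs to sweep the sphere infinitely often. A dot-product kernel has no such option, because it treats all regions alike.

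## 5 Conclusion

We have determined how robustly a fixed kernel can memorize as the sample grows. For interpolation, peaks of height $n^{1/D-o(1)}$ recur forever, whatever the kernel. For dot-product kernels they recur under any fixed amount of memorization. Other kernels can remove them, provided the training error decays no faster than about $1/\log\log n$.

**Limitations and future directions.**

1. *Intermediate budgets.* For arbitrary kernels, our tests are exact for interpolation and for seminorms polynomially below $n^{1/D}$. We do not have an exact two-parameter test like (1) between these regimes.
2. *Dimension and distribution.* The series tests concern a fixed $d\ge4$, uniform inputs and Gaussian noise. Only Propositions 2 and 4 are uniform in $d$.

## References

- Bartlett, P., Long, P., Lugosi, G., Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS* 117.
- Barzilai, D., Shamir, O. (2024). Generalization in kernel regression under realistic assumptions. arXiv:2312.15995.
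- Bombari, S., Kiyani, S., Mondelli, M. (2023). Beyond the universal law of robustness: sharper laws for random features and neural tangent kernels. arXiv:2302.01629.
- Bubeck, S., Li, Y., Nagaraj, D. (2021). A law of robustness for two-layers neural networks. arXiv:2009.14444.
- Bubeck, S., Sellke, M. (2021). A universal law of robustness via isoperimetry. arXiv:2105.12806.
- Dohmatob, E. (2021). Fundamental tradeoffs between memorization and robustness in random features and neural tangent regimes. arXiv:2106.02630.
- Guntuboyina, A., Leeb, H. (2009). Concentration of the spectral measure of large Wishart matrices with dependent entries. *Electron. Commun. Probab.* 14.
- Haas, M., Holzmüller, D., von Luxburg, U., Steinwart, I. (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.
- Laurent, B., Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
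- Li, Y., Zhang, H., Lin, Q. (2024). Kernel interpolation generalizes poorly. arXiv:2303.15809.
- McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- Rakhlin, A., Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. arXiv:1812.11167.
- Schoenberg, I. J. (1942). Positive definite functions on spheres. *Duke Math. J.* 9.
- Shmalo, Y. (2026). A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Yang, Y. (2025). Sobolev norm inconsistency of kernel interpolation. arXiv:2504.20617.

## Appendix A. Standard tools

All projectors below are orthogonal.

**(T1)** Let $\Pi$ be a projector of rank $j$ depending only on $X$. Given $X$, the variable $\|\Pi y\|^2/\zeta^2$ is a noncentral $\chi^2_j$, so it stochastically dominates $\chi_j^2$.

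**(T2)** (Laurent and Massart, 2000.) Let $G$ be a psd $n\times n$ matrix depending only on $X$. With probability at least $1-n^{-2}$,
$$z^\top Gz\le\zeta^2\big(2\operatorname{tr}G+6\|G\|_{op}\log n\big).$$
Given one such matrix for each $n$, the bound therefore holds a.s. for all large $n$.

**(T3)** (Tropp, 2012.) If $\psi_1,\ldots,\psi_n\in\mathbb R^m$ are iid with $\mathbb E\psi_i\psi_i^\top=I$ and $\|\psi_i\|^2\le m$, then $\sum_i\psi_i\psi_i^\top\succeq(n/2)I$ with probability at least $1-me^{-n/(8m)}$.

**(T4)** (McDiarmid, 1989.) Let $Z$ be a function of $N$ independent variables which changes by at most $2$ when one of them is changed. Then $\mathbb Ee^{s(\mathbb EZ-Z)}\le e^{Ns^2/2}$ for all $s$.

Finally, if $K$ attains a pair of budgets, then by Fatou's lemma the probability that some model meets them at size $n$ tends to $1$. Our lower bounds contradict this.

## Appendix B. Lower bounds for dot-product kernels

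### B.1 Proof of Proposition 2

Let $\psi(x)\in\mathbb R^m$ list the harmonics of the degrees with $\mu_\ell\ge\mu$, so that $\|\psi(x)\|^2=m$. Let $\Psi$ have rows $\psi(x_i)$, and let $\Sigma\succeq\mu I$ be the diagonal matrix of the corresponding eigenvalues. Then
$$K(X,X)=\Psi\Sigma\Psi^\top+H,$$
where $H$ is the Gram matrix of the remaining degrees and has diagonal entries $\kappa$. The coefficients of $f_c$ along $\psi$ are $a=\Sigma\Psi^\top c$, and $f_c(X)=\Psi a+Hc$.

*Step 1: two moment bounds.* Let $\sigma_1,\ldots,\sigma_r$ be the singular values of $\Psi$. If $m\le n$, then $\mathbb E\|\Psi^\top\Psi/n-I\|_F^2\le m^2/n$. If $n\le m$, then $\Psi\Psi^\top/m$ has unit diagonal, and its other entries have second moment $1/m$. In both cases,
$$\mathbb E\sum_{i\le r}(\sigma_i^2/M-1)^2\le r^2/M.$$

Row $i$ of $(H-\kappa I)\Psi$ is $\sum_{j\ne i}H_{ij}\psi(x_j)$. Given $x_i$, the summands are independent, and they are centered because distinct degrees are orthogonal. Each has second moment $m\sum_{\mu_\ell<\mu}\mu_\ell^2N_\ell\le m\mu\kappa$. Hence
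$$\mathbb E\|(H-\kappa I)\Psi\|_F^2\le n^2m\mu\kappa\le rM^2\mu\kappa.$$

By Markov's inequality, both of the following hold with probability at least $3/4$:

- at most $32r^2/M\le\delta r$ of the $\sigma_i^2$ lie outside $[M/2,3M/2]$;
- $\|(H-\kappa I)\Psi\|_F^2\le8rM^2\mu\kappa$.

*Step 2: a large subspace of nonrobust models.* Let $C$ be the span of the left singular vectors of $\Psi$ with $\sigma_i^2\in[M/2,3M/2]$, and let $\Pi_C$ be its projector. Since $\Pi_C\preceq(2/M)\Psi\Psi^\top$, we have $\|(H-\kappa I)\Pi_C\|_F^2\le16rM\mu\kappa$. Consider the vectors $c\in C$ such that:

- $c$ is orthogonal to the top $\lfloor\delta r\rfloor$ right singular vectors of $(H-\kappa I)\Pi_C$;
- $a$ is orthogonal to the right singular vectors of $\Psi$ with $\sigma_i^2>3M/2$;
- $f_c=P_kf_c$, where $k=\lceil\delta r\rceil$.

They form a subspace of dimension $j\ge(1-4\delta)r-1$. On this subspace,
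$$\|Hc\|\le\big(\kappa+4\sqrt{M\mu\kappa/\delta}\big)\|c\|\le3\delta^{-1/2}(\kappa+M\mu)\|c\|,$$
$$\|c\|\le\sqrt{2/M}\,\|a\|/\mu,\qquad\|\Psi a\|\le\sqrt{3M/2}\,\|a\|,\qquad\|a\|\le\|P_kf_c\|_{L^2}.$$
Combining these inequalities gives
$$\|f_c(X)\|\le\Gamma\|P_kf_c\|_{L^2},\qquad\Gamma:=6\sqrt{M/\delta}\,\Big(1+\frac\kappa{M\mu}\Big).$$

*Step 3: conclusion.* The map $c\mapsto f_c(X)$ is injective. By the Courant–Fischer theorem, $P_k\mathcal I$ therefore has $j$ singular values at least $1/\Gamma$. Let $\Pi$ project onto the corresponding right singular vectors. By (2), every $f\in\operatorname{span}_K(X)$ satisfies
$$\|\Pi y\|\le\|y-f(X)\|+\|\Pi f(X)\|\le\sqrt{n\widehat\varepsilon_n(f)}+\Gamma\,\mathfrak S(f)/\sqrt{\lambda_k}.$$
By (T1) and Chebyshev's inequality, $\|\Pi y\|^2\ge\zeta^2(1-5\delta)r$ with conditional probability at least $3/4$ once $r\ge r_0(\delta)$. Since $(3/4)^2\ge1/2$, this proves (3). ∎

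### B.2 Proof of Theorem 1

Suppose that $K$ attains the budgets. If $K$ has finite rank, (T1) shows that the least training error exceeds $\varepsilon_1<\zeta^2$ with probability tending to $1$, a contradiction. So let $\mu^{(1)}>\mu^{(2)}>\cdots$ be the distinct positive eigenvalues, and let $m_i,\kappa_i$ be the associated quantities in Proposition 2.

We claim that for every positive non-increasing sequence $(u_m)$ with $\sum_mu_m/m<\infty$,
$$\liminf_i\frac{u_{m_i}\,\kappa_i}{m_i\,\mu^{(i)}}=0.\tag{5}$$
Otherwise, using $\kappa_{i-1}-\kappa_i=(m_i-m_{i-1})\mu^{(i)}$, we would have
$$\log\frac{\kappa_{i-1}}{\kappa_i}\le\frac{(m_i-m_{i-1})\mu^{(i)}}{\kappa_i}\lesssim(m_i-m_{i-1})\frac{u_{m_i}}{m_i}\le\sum_{m_{i-1}<m\le m_i}\frac{u_m}m.$$
The right side is summable in $i$, which contradicts $\kappa_i\to0$. This proves (5).

Since $F_n\ge\beta_n^p$, convergence of the series in (1) gives $\beta_n\to0$. In both cases below, for large $n$, some model meets the budgets and satisfies (3) with positive probability.

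*Case 1: $\varepsilon_n\not\to0$.* Then $\sum_n\beta_n/n<\infty$. Fix $\delta$ with $(1-5\delta)\zeta^2>\varepsilon_1$. Given $m$, take $n=\max(1,\lfloor\delta m/32\rfloor)$ and $u_m=\beta_n$. Dividing (3) by $\sqrt n$ gives
$$0<\zeta\sqrt{1-5\delta}-\sqrt{\varepsilon_1}\lesssim u_m\Big(1+\frac\kappa{m\mu}\Big).$$
This contradicts (5).

*Case 2: $\varepsilon_n\to0$.* Put $\eta_m=\varepsilon_m+\beta_m^p$, so that $\eta_m\to0$. Take $\delta=1/10$ and $n=\lfloor\gamma m/\eta_m\rfloor$, where $\gamma>0$ is a small constant. Then $n/m\to\infty$, so $\varepsilon_n\le\varepsilon_m$ and $\beta_n\le\beta_m$. Dividing (3) by $\sqrt m$ gives
$$\frac\zeta{\sqrt2}\le\sqrt\gamma+C_d\Big(\frac nm\Big)^{1/p}\beta_m\Big(1+\frac\kappa{n\mu}\Big)\le\sqrt\gamma+C_d\gamma^{1/p}+C_{d,\gamma}\frac{F_m\kappa}{m\mu}.$$
For small $\gamma$, this contradicts (5) with $u_m=F_m$. ∎

## Appendix C. Proof of Theorem 3

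*Step 1: the kernel.* Let $F_n'=\min(F_n,1/\log(n+2))$. Then $\sum_nF'_n/n=\infty$. Otherwise monotonicity would give $F_n'\log n\to0$, and hence $F_n'=F_n$ for large $n$. Set
$$\vartheta_n=\frac{F'_n}{1+\sum_{i\le n}F_i'/i}.$$
This sequence is non-increasing, with $\vartheta_n=n^{-o(1)}$ and $\vartheta_n=o(F_n')$. By the Abel–Dini theorem, $\sum_n\vartheta_n/n=\infty$. Put $\mu_0=\kappa_0=1$, and for $\ell\ge1$ define
$$\theta_\ell=\frac{\vartheta_{\ell^{2D}}}{2\ell},\qquad\kappa_\ell=\prod_{j=1}^\ell(1-\theta_j),\qquad\mu_\ell=\frac{\theta_\ell\kappa_{\ell-1}}{N_\ell}.$$
Let $K=\sum_\ell\mu_\ell Z_\ell$. We record three facts.

- Cauchy condensation gives $\sum_\ell\theta_\ell=\infty$. Hence $\kappa_\ell\to0$ and $\sum_{j>\ell}\mu_jN_j=\kappa_\ell$.
- Since $\theta_\ell\le1/(2\ell\log\ell)$, we have $\kappa_{\ell'}/\kappa_\ell\ge\log\ell/\log\ell'$ for $2\le\ell\le\ell'$.
- Since $\Lambda_\ell\mu_\ell$ is bounded, $\mathfrak S(f)\lesssim\|f\|_K$.

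*Step 2: the Gram matrix.* Let $\nu$ be a power of two, and let $\nu\le n<2\nu$. Put
$$\vartheta=\vartheta_{2\nu},\qquad L=\lfloor(\vartheta\nu)^{1/D}\rfloor,\qquad m=\sum_{\ell\le L}N_\ell\asymp\vartheta\nu.$$
Thus $m=\nu^{1-o(1)}$ and $m=o(\nu/\log\nu)$. Write $K(X,X)=\Psi\Sigma\Psi^\top+H$ as in Appendix B, now splitting at degree $L$. We claim that a.s., for all large $n$,
$$\Psi^\top\Psi\succeq\frac\nu2I,\qquad\lambda_{\min}(H)\gtrsim\kappa_L,\qquad\operatorname{tr}(\Psi^\top H\Psi)\le3\nu m\kappa_L.\tag{6}$$

The first bound follows from (T3), applied to the first $\nu$ inputs.

For the second, $H$ dominates the Gram matrix of the degrees above $\nu^3$. On the first $2\nu$ inputs, that matrix has diagonal entries $\kappa_{\nu^3}\gtrsim\kappa_L$. Since $N_\ell\ge\ell$, its off-diagonal part has expected squared Frobenius norm at most
$$4\nu^2\sum_{\ell>\nu^3}\mu_\ell^2N_\ell\le4\kappa_{\nu^3}^2/\nu.$$
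So with probability at least $1-16/\nu$, all its principal submatrices are at least $\frac12\kappa_{\nu^3}I$.

For the third,
$$\operatorname{tr}(\Psi^\top H\Psi)=nm\kappa_L+\sum_{i\ne j}H_{ij}\,\psi(x_i)^\top\psi(x_j).$$
By orthogonality of distinct degrees, the last sum is a martingale in $n$. Its variance at $n=2\nu$ is at most $8\nu^2m\kappa_L^2$. By Doob's inequality, it stays below $\nu m\kappa_L$ with probability at least $1-8/m$.

All three failure probabilities are summable over powers of two, which proves (6).

*Step 3: the seminorm of interpolants.* Write $\mathfrak S(\mathcal Iv)^2=v^\top Gv$. For $L'\ge L$, split $G=G_{\le L'}+G_{>L'}$ according to degree. By Step 1 and (6),
$$\|G\|_{op}\lesssim1/\lambda_{\min}(H)\lesssim\log n.$$

For $\ell>L$ we have $\ell^{2D}\ge2\nu$, and so $\mu_\ell N_\ell\le\vartheta\kappa_L/\ell$. Using $D\ge3$,
$$\operatorname{tr}G_{>L'}\le\frac n{\lambda_{\min}(H)^2}\sum_{\ell>L'}\Lambda_\ell\mu_\ell^2N_\ell\lesssim n\vartheta^2\sum_{\ell>L'}\frac1{N_\ell}\lesssim n\vartheta^2(L')^{2-D}.\tag{7}$$

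The coefficients of $\mathcal Iv$ in degrees at most $L$ are $Av$, where
$$A=\Sigma\Psi^\top K(X,X)^{-1}=(\Sigma^{-1}+\Psi^\top H^{-1}\Psi)^{-1}\Psi^\top H^{-1}.$$
It follows that
$$\lambda_{\min}(H)\,AA^\top\preceq(\Psi^\top H^{-1}\Psi)^{-1}\preceq(\Psi^\top\Psi)^{-1}\Psi^\top H\Psi\,(\Psi^\top\Psi)^{-1},$$
where the second step is the Gauss–Markov inequality. By (6), $\|A\|_F^2\lesssim m/\nu\asymp\vartheta$, and so $\operatorname{tr}G_{\le L}\lesssim L^2\vartheta$. Adding (7) with $L'=L$ gives
$$\operatorname{tr}G\lesssim n^{2/D}\vartheta^{2/p}.\tag{8}$$

*Step 4: the models.* The function $\mathcal If_\star(X)$ is an RKHS projection of $f_\star$, so its seminorm is bounded. Recall that $\vartheta=o(F_n)$.

Suppose first that $\varepsilon_n\le\beta_n^p$, so that $F_n\le2\beta_n^p$. Take $f_n=\mathcal Iy$, which has zero training error. By (8) and (T2),
$$\mathfrak S(f_n)^2\lesssim n^{2/D}\vartheta^{2/p}+\log^2n=o(n^{2/D}\beta_n^2).$$

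Suppose next that $\varepsilon_n>\beta_n^p$, so that $F_n\le2\beta_n\varepsilon_n^{1-1/p}\le2\varepsilon_n$. Choose $L'\asymp(\varepsilon_nn)^{1/D}$ with
$$\sum_{\ell\le L'}N_\ell\le\frac{\varepsilon_nn}{3\zeta^2}.$$
For large $n$ we have $L'\ge L$. Let $Q$ project onto $\ker G_{\le L'}$, and take $f_n=\mathcal I(f_\star(X)+Qz)$. By (T2) and (7), for large $n$,
$$\widehat\varepsilon_n(f_n)=\frac{\|(I-Q)z\|^2}n\le\frac23\varepsilon_n+\frac{6\zeta^2\log n}n\le\varepsilon_n,$$
$$\mathfrak S(f_n)^2\lesssim n^{2/D}\vartheta^2\varepsilon_n^{-2(1-1/p)}+\log^2n=o(n^{2/D}\beta_n^2).$$
In both cases the budgets are met a.s. for all large $n$. ∎

## Appendix D. Lower bounds for arbitrary kernels

### D.1 A resolvent inequality

**Lemma 7.** *Let $\mathbf K$ be a psd block matrix whose block-diagonal part $\mathbf K_0$ is invertible. For $t>0$, set*
$$A=\mathbf K\mathbf K_0^{-1}-I,\qquad R=t(\mathbf K+tI)^{-1},\qquad R_0=t(\mathbf K_0+tI)^{-1}.$$
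*Then every block-diagonal projector $Q$ satisfies*
$$\operatorname{tr}(R-R_0)\le\operatorname{tr}(I-Q)+\|AQ\|_F^2.$$

*Proof.* The matrix $B=A(I-R_0)$ has zero diagonal blocks. Since $\mathbf K+tI=(I+B)(\mathbf K_0+tI)$, we have $R-R_0=-RB$.

Let $Q'$ project onto $(I-R_0)^{-1}\operatorname{range}(Q)$. It is block-diagonal and has the same rank as $Q$. Moreover $BQ'=AQ(I-R_0)Q'$, so $\|BQ'\|_F\le\|AQ\|_F$.

Because $B$ has zero diagonal blocks, $\operatorname{tr}(R_0BQ')=0$. Using the symmetry of $R-R_0$, we get
$$\operatorname{tr}\big((R-R_0)Q'\big)=-\operatorname{tr}\big((R-R_0)BQ'\big)=-\big\langle(R-R_0)Q',BQ'\big\rangle_F=\langle RBQ',BQ'\rangle_F.$$
Since $0\preceq R\preceq I$, this is at most $\|AQ\|_F^2$. Finally, $R-R_0\preceq I$ gives $\operatorname{tr}((R-R_0)(I-Q'))\le\operatorname{tr}(I-Q)$. ∎

### D.2 Proof of Proposition 4

Call $X$ *good* if, given $X$, a model as in the statement exists with probability at least $1/2$. Then $X$ is good with probability at least $1/2$.

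*Step 1: the interpolation map of a good design.* Let $\sigma_i$ and $v_i$, $i\le n$, be the singular values and right singular vectors of $P_k\mathcal I$. Put $w_i=\min(1,2qn\sigma_i^2)$. Whenever the model $f$ exists, (2) gives
$$\sum_iw_i\langle y,v_i\rangle^2\le2\|y-f(X)\|^2+4qn\|P_kf\|_{L^2}^2\le\rho:=2n\varepsilon+\frac{4qnb^2}{\lambda_k}.$$
Given $X$, the $\langle y,v_i\rangle$ are independent Gaussians of variance $\zeta^2$. For good $X$, therefore,
$$\frac1{2e}\le\mathbb E\Big[e^{-\sum_iw_i\langle y,v_i\rangle^2/\rho}\,\Big|\,X\Big]\le\prod_i\Big(1+\frac{2\zeta^2w_i}\rho\Big)^{-1/2}\le\Big(1+\frac{2\zeta^2}\rho\sum_iw_i\Big)^{-1/2}.$$
Hence $\sum_iw_i\le15\rho/\zeta^2$.

Let $Q_X$ project onto the space of $v\in\operatorname{span}\{v_i:w_i<1\}$ such that $\mathcal Iv=P_k\mathcal Iv$. Its codimension is at most $k+\#\{i:w_i=1\}$, and $2qn\|\mathcal IQ_X\|_F^2\le\sum_{w_i<1}w_i$. Thus
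$$\operatorname{tr}(I-Q_X)+2qn\|\mathcal IQ_X\|_F^2\le k+15\rho/\zeta^2.\tag{9}$$

*Step 2: independent blocks.* Draw $q$ independent designs $X^1,\ldots,X^q$ of size $n$, and let $\mathbf K$ be their joint Gram matrix. In the notation of Lemma 7, let $Z=\operatorname{tr}(R-R_0)$. Then
$$\mathbb EZ=qn\big(\operatorname{df}_n(t)-\operatorname{df}_{qn}(t)\big).$$

Let $\mathcal E$ be the event that all $q$ designs are good, so that $\mathbb P(\mathcal E)\ge2^{-q}$. Given $\mathcal E$, the designs remain independent, and each input has density at most $2$ with respect to $\tau$.

Take $Q=\bigoplus_jQ_{X^j}$. For $i\neq j$, block $(i,j)$ of $AQ$ evaluates $\mathcal I_{X^j}Q_{X^j}$ at the points of $X^i$. Given $\mathcal E$ and $X^j$, its expected squared Frobenius norm is at most $2n\|\mathcal I_{X^j}Q_{X^j}\|_F^2$. Lemma 7 and (9) now give
$$\mathbb E[Z\mid\mathcal E]\le q\,(k+15\rho/\zeta^2).$$

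*Step 3: removing the conditioning.* We use the usual combination of interlacing and bounded differences (see Guntuboyina and Leeb, 2009). By Cauchy interlacing, deleting one input lowers $\operatorname{tr}(I-R)$ by an amount in $[0,1]$. The same holds for $\operatorname{tr}(I-R_0)$. So replacing one input changes $Z$ by at most $2$. Jensen's inequality and (T4) give, for $s>0$,
$$s\big(\mathbb EZ-\mathbb E[Z\mid\mathcal E]\big)\le qns^2/2+q\log2.$$
With $s=n^{-1/2}$, this yields $\mathbb EZ\le\mathbb E[Z\mid\mathcal E]+2q\sqrt n$. Dividing by $qn$ proves (4). ∎

### D.3 Proof of Theorem 5

Suppose that $K$ attains the budgets. In both parts, $\varepsilon_n\to0$.

*Singular Gram matrices.* Suppose that for some $n_0$, the Gram matrix of $n_0$ inputs is singular with positive probability. Cut the sample into groups of size $n_0$. Each singular group gives a null vector of the psd matrix $K(X,X)$ supported on that group. By the law of large numbers, the nullity is $\gtrsim n$. By (T1), the least training error is then bounded away from zero with probability tending to $1$, a contradiction. So all Gram matrices are a.s. invertible.

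*The drops are not summable.* For fixed $n$, $\operatorname{df}_n(t)\to1$ as $t\to0$. For fixed $t$, $\operatorname{df}_n(t)\to0$ as $n\to\infty$. To see the latter, fix $\eta>0$. Mercer's theorem writes $K$ as a kernel of some finite rank $J$ plus a kernel whose diagonal has mean at most $\eta$. Weyl's inequality then gives $\operatorname{df}_n(t)\le J/n+\eta/t$.

For a sequence $n_{j+1}=q_jn_j$ with integers $q_j\ge2$, put
$$\Delta_j=\sup_{t>0}\big(\operatorname{df}_{n_j}(t)-\operatorname{df}_{n_{j+1}}(t)\big)\ge0.$$
Telescoping gives $\sum_{j\ge j_0}\Delta_j\ge\sup_t\operatorname{df}_{n_{j_0}}(t)=1$ for every $j_0$. Hence $\sum_j\Delta_j=\infty$.

*The budgets make them summable.* In part (b), set $\beta_n=n^{-\alpha}$. Apply (4) with $b=n^{1/D}\beta_n$ and $k=\lceil n(q\beta_n^2)^{p/2}\rceil$. Since $1-p/D=p/2$, for all large $j$,
$$\Delta_j\lesssim\varepsilon_{n_j}+(q_j\beta_{n_j}^2)^{p/2}+n_j^{-1/2}.\tag{10}$$

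For (a), take $n_j=2^j$. The right side of (10) is summable by Cauchy condensation.

For (b), take $n_1=2$ and $q_j=\lceil n_j^\alpha\rceil$. The last two terms of (10) are bounded by negative powers of $n_j$, so they are summable. Since $n_j\ge n_{j-1}^{1+\alpha}$, monotonicity gives
$$\varepsilon_{n_j}\lesssim\sum_{n_{j-1}<n\le n_j}\frac{\varepsilon_n}{n\log n},$$
so the first term is summable too.

In both parts $\sum_j\Delta_j<\infty$, a contradiction. ∎

## Appendix E. Proof of Theorem 6

*Step 1: the kernel.* Let $n_l=2^{(4d)^l}$, so that $n_{l+1}=n_l^{4d}$. By condensation, $\sum_l\varepsilon_{n_l}=\infty$.

Fix a small constant $\gamma>0$. Lay closed intervals $J_l$ of length $\gamma\varepsilon_{n_{l+1}}$ end to end, starting at $-1$ and restarting there each time $1$ is passed. Every point of $[-1,1]$ then lies in infinitely many $J_l$.

Let $\varphi:\mathbb R^d\to[0,1]$ be smooth, supported in $(-1,1)^d$, and equal to $1$ on $[-\frac12,\frac12]^d$. Let $V_l$ be the set of $v\in\mathbb Z^d$ with $\|v\|_\infty\le n_l$ and $v_1/n_l\in J_l$. Define
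$$K_l(x,x')=\sum_{v\in V_l}\varphi(n_lx-v)\varphi(n_lx'-v),\qquad K(x,x')=x^\top x'+\sum_{l\ge1}e^{-n_l}K_l(x,x').$$
The derivatives of order $s$ of $K_l$ are $O_s(n_l^s)$, so $K$ is $C^\infty$. In particular, $\|K(x,\cdot)-K(x',\cdot)\|_K\lesssim\|x-x'\|$, and hence $\mathfrak S(f)\lesssim\|f\|_K$.

Write $x^{(1)}$ for the first coordinate of $x$. We use three properties of $K_l$.

- If $x^{(1)}$ is farther than $1/n_l$ from $J_l$, then $K_l(x,\cdot)=0$.
- If $x^{(1)}\in J_l$ is farther than $1/n_l$ from both endpoints, then $K_l(x,x)\ge1$.
- The function $K_l(x,\cdot)$ is $O(n_l)$-Lipschitz and vanishes beyond $\ell_\infty$-distance $2/n_l$ from $x$. Hence $\mathfrak S(K_l(x,\cdot))^2\lesssim n_l^{2-D}\le1/n_l$.

*Step 2: the fine levels are spikes.* Consider the following event $\mathcal A_j$, which concerns the first $n_{j+1}$ inputs:

- their pairwise $\ell_\infty$-distances exceed $2/n_{j+2}$;
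- for every $l\ge j+2$, their first coordinates are farther than $1/n_l$ from the endpoints of $J_l$.

The density of $x^{(1)}$ is bounded, so $\mathbb P(\mathcal A_j^c)\lesssim n_{j+1}^2/n_{j+2}$. Thus a.s. $\mathcal A_j$ holds for all large $j$.

Let $n_j\le n<n_{j+1}$, and for $i\le n$ set
$$g_i=\sum_{l\ge j+2}e^{-n_l}K_l(x_i,\cdot).$$
On $\mathcal A_j$, the function $g_i$ vanishes at the other inputs. For each $l\ge j+2$, either $K_l(x_i,\cdot)=0$ or $K_l(x_i,x_i)\ge1$, and the second case occurs for some $l$. Since $n_{j+2}\ge n^{16}$,
$$g_i(x_i)>0,\qquad\mathfrak S(g_i)\lesssim n^{-8}g_i(x_i).\tag{11}$$

*Step 3: switching off the other levels.* Let $S$ be the set of $i\le n$ such that $x_i^{(1)}$ is within $1/n_l$ of $J_l$ for $l=j$ or $l=j+1$. Impose the following linear conditions on $c\in\mathbb R^n$:

- $c_i=0$ for $i\in S$;
- $\sum_ic_ix_i=0$;
- $\sum_ic_i\varphi(n_lx_i-v)=0$ for all $l<j$ and $v\in V_l$.

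The last two items amount to $O(n_{j-1}^d)=O(n^{1/4})$ conditions. For such $c$ we have $f_c=\sum_ic_ig_i$, so $f_c(x_i)=c_ig_i(x_i)$. By (11),
$$\mathfrak S(f_c)\lesssim n^{-8}\|f_c(X)\|_1.\tag{12}$$

The vectors $f_c(X)$ obtained in this way form a subspace $W\subseteq\mathbb R^n$. It depends only on $X$, and its codimension is at most $|S|+O(n^{1/4})$.

Each index lies in $S$ with probability $O(\gamma\varepsilon_n+1/n_j)$, and $1/n_j\le n^{-1/(4d)}$. By Hoeffding's inequality, a.s. $|S|\le\mathbb E|S|+n^{2/3}$ for all large $n$. Since $\varepsilon_n=n^{-o(1)}$, the codimension of $W$ is then at most $C_d\gamma\varepsilon_nn$ for all large $n$. We fix $\gamma=1/(3C_d\zeta^2)$.

*Step 4: the model.* The kernel contains the term $x^\top x'$, so $f_\star$ lies in its RKHS. Let $h_n$ be the RKHS projection of $f_\star$ onto $\operatorname{span}_K(X)$. Then $h_n(X)=f_\star(X)$. The inputs are a.s. dense in the sphere, so $\|h_n-f_\star\|_K\to0$, and hence $\mathfrak S(h_n-f_\star)\to0$.

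Choose $c$ as in Step 3 with $f_c(X)=\Pi_Wz$, where $\Pi_W$ projects onto $W$. Put $f_n=h_n+f_c$. By (12), $\mathfrak S(f_c)\lesssim n^{-8}\sqrt n\,\|z\|\to0$ a.s., so $\mathfrak S(f_n-f_\star)\to0$. Finally, by (T2), a.s. for all large $n$,
$$\widehat\varepsilon_n(f_n)=\frac{\|z-\Pi_Wz\|^2}n\le\frac23\varepsilon_n+\frac{6\zeta^2\log n}n\le\varepsilon_n.\qquad∎$$
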